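\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RU}{\mathcal{R}^U}
\newcommand{\RW}{\mathcal{R}^W}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rema}[theo]{Remark}

\begin{document}

\title{A square-root feedback law for the introduction of {\em Wolbachia}\\ when the larval ecology is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback release of mosquitoes infected by {\em Wolbachia} was proposed as a way to treat a poorly known vector population, but the available guarantees concern specific models. Here the whole juvenile phase is unknown. Its stages, delays, density dependence, seasonality and spatial heterogeneity are arbitrary, provided that it acts alike on infected and uninfected individuals and that its yield, in adults per egg, is bounded. Cytoplasmic incompatibility and maternal transmission are complete. The adult demography may carry costs in fecundity and longevity. It is assumed linear and known, and satisfies a mild overlap condition.

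We give an explicit nonlinear feedback, computed from the wild emergence alone, that eliminates the wild population with a finite total release in every such ecology. Up to an arbitrarily small margin it is the least law that does so: for time-invariant adult demography, a law that falls below it in some periodic regime fails in some ecology of large enough yield. In the well-mixed case its static gain is arbitrarily close to the critical gain that Bliman, Aronna, Coelho and da Silva found for an autonomous four-dimensional model. With the adult stage of that model, positive linear time-invariant laws cannot approach this gain as soon as the infection changes adult mortality. If it halves adult life, none of them with finite gain succeeds at all yields.

\vspace{.15cm}
\noindent
{\bf Keywords} Wolbachia; Output feedback; Robust stabilization; Structured populations; Critical gain

\vspace{.15cm}
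\noindent
{\bf Mathematics Subject Classification} Primary 92D25; Secondary 45G15, 93D15, 93D21, 93D25
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{{\em Wolbachia} and vector control}

Some strains of the bacterium {\em Wolbachia} make {\em Aedes aegypti} a poor vector of dengue, and have been established in wild populations by releases \citep{Hof}. The bacterium passes from mother to offspring, and the eggs of an uninfected female mated by an infected male do not hatch. This {\em cytoplasmic incompatibility} (CI) favors the infection when it is common. When it is rare, its costs in fecundity and longevity prevail. A release program must therefore push the population across a threshold \citep{CW,Tur}.

The effort needed depends on the ecology of the host. \citet{HSGa} showed in an age-structured model that the form of larval density dependence and the fluctuations of abundance strongly affect the outcome of an influx of infected insects. These features are hard to observe, as eggs and larvae live in scattered containers, wait for rain and compete for food. Density-dependent hatching alone can produce sustained oscillations \citep{Str}.

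\subsection{Feedback as an answer to uncertainty}

\citet{BACS} proposed to release infected larvae at a rate $u=KL_U$, proportional to the number of wild larvae. In an autonomous model with four compartments they identified the critical gain
\begin{equation}\label{Kstar}
K^*=\frac{\gamma_W}{\gamma_U}\left(\sqrt{\RU}-\sqrt{\RW}\right)^2 ,
\end{equation}
where $\gamma_U,\gamma_W$ are the adult mortality rates and $\RU,\RW$ the basic offspring numbers of the uninfected and the infected. Above $K^*$ no equilibrium contains wild mosquitoes, and their main theorem asserts global convergence. Their stated motivation was tolerance to errors on life stages, population structure and parameters, and they left that robustness for later study.

The closest later work is \citet{B19}, which looks for model-free principles and proves two of them on the same four equations, using interval observers. One law releases adults until the infected outnumber the wild by a factor above $\RU-1$. The other releases enough larvae to cancel the competition exerted by the wild ones. Non-monotone models and impulsive releases are left open there. \citet{PBS} use state feedback to keep the growth rate of the infected above that of the wild in a model with insecticide resistance, and \citet{BV} launch an invasion front by feedback in a scalar reaction-diffusion equation. Optimal releases have been studied for known dynamics, in constant \citep{APSV} and periodic \citep{NNV} environments. To our knowledge, no earlier result determines how much a feedback must release when the juvenile dynamics are unknown.

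\subsection{Description of the problem}

We answer this question under complete CI and maternal transmission, for known linear adult demography and for juvenile phases that do not discriminate between the two types.

Four signals can be computed from the flux of emerging wild adults. The first two are the egg-laying capacity $F$ and the male abundance $M$ of these adults. The other two are the values $\hat F$, $\hat M$ that the same individuals would give {\em if they had been born infected}. Let $u$ be the rate at which the program supplies infected eggs, and $v$ the number of released males alive. The results concern the inequality
\begin{equation}\label{sqrt}
\sqrt{u\,\hat M}+\sqrt{(M+v)\,\hat F}\ \geq\ \sqrt{F\,M}\ .
\end{equation}
\begin{itemize}
\item[$\star$] {\em It is sufficient} (Theorem \ref{main}). Under the overlap condition \eqref{H}, meeting \eqref{sqrt} with an arbitrarily small margin eliminates the wild population. With a suitable saturation, the total supply of eggs is finite. No monotonicity of the dynamics is required.
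\item[$\star$] {\em It is necessary} (Theorem \ref{nec}). For time-invariant adult demography, a law that succeeds at every juvenile yield satisfies \eqref{sqrt} in each of its periodic regimes.
\item[$\star$] {\em In a well-mixed steady state with $v=0$, it reduces to \eqref{Kstar}} (Corollary \ref{gain}). Thus ignorance of the juvenile phase costs nothing in static gain.
\item[$\star$] {\em Positive linear laws do not achieve this} for the adult stage of \citet{BACS} with $\gamma_W\neq\gamma_U$ (Theorem \ref{lin}). Even in their four equations, a fluctuating larval mortality defeats $u=KL_U$ for some $K>K^*$ (Proposition \ref{fluct}).
\end{itemize}

Three ingredients are borrowed. Freezing the environment to make a structured model linear is standard \citep{Diek}. Following the ratio of the two types from one generation to the next goes back to \citet{CW}, and \citet{FHT} obtain critical migration rates in this way. The final step, in which CI makes the wild population subcritical, is the principle of \citet{B19}. The new elements are the virtual infected population and an induction on the ratio, carried out in $L^1$, which needs no bound on the memory of the juvenile phase.

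Section \ref{se2} sets up the model and Section \ref{se3} gives estimates valid for any input. The feedback laws are studied in Section \ref{se4}. Section \ref{se5} gives numerical values, and Section \ref{se6} discusses the limits of the results.

\paragraph{Notation} We write $z_+=\max\{z;0\}$. The habitat $\Omega$ is a $\sigma$-finite measure space: a point in the {\em well-mixed} case, a set of patches, or a domain. The space $\cX$ consists of the measurable functions $h$ on $\Rset_+\times\Omega$ such that $\|h\|_T:=\int_0^T\!\int_\Omega|h|$ is finite for every finite $T$, and $\|h\|:=\sup_T\|h\|_T$. A {\em signal} is a nonnegative element of $\cX$. Inequalities between functions hold almost everywhere. A fraction with zero numerator is zero.

\section{A general model of infestation by {\em Wolbachia}}\label{se2}

\begin{defi}
A {\em transfer operator of yield at most $Y$} is a linear map $\cT:\cX\to\cX$ that sends signals to signals and satisfies $\|\cT h\|_T\leq Y\|h\|_T$ for all $h$ and $T$.
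\end{defi}

Such an operator is causal. For $i\in\{U,W\}$ (uninfected, infected), let $E_i$ be the flux of emerging adults, $F_i$ the egg-laying capacity of the females, $M_i$ the abundance of males, and $B_i$ the flux of viable eggs. The model is
\begin{subequations}\label{mod}
\begin{gather}
F_i=\cF_iE_i+F_i^0,\qquad M_i=\cM_iE_i+M_i^0,\label{moda}\\
B_U=F_U\frac{M_U}{M_U+M_W+v},\qquad B_W=F_W+u,\label{modb}\\
E_i=\cJ B_i+E_i^0 .\label{modc}
\end{gather}
\end{subequations}
The four {\em adult operators} $\cF_i,\cM_i$ are fixed transfer operators, of yield at most $Y_A$. They describe survival, fecundity, mating activity and dispersal. The {\em sources} $F_i^0,M_i^0,E_i^0$ are arbitrary signals, unknown to the controller, which account for the initial population and for immigration. The size of the wild sources is
\[
N_T:=\|E_U^0\|_T+\|F_U^0\|_T+\|M_U^0\|_T,\qquad N:=\sup_TN_T .
\]
The inputs $u,v$ are signals. The first counts the infected eggs that are released directly or laid by released females. The second counts released infected males.

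The {\em ecology} $\cJ$ is an unknown transfer operator. The essential modeling assumption is that the same $\cJ$ acts on both types.

\begin{defi}
A {\em trajectory of yield at most $Y$} is a family of signals satisfying \eqref{mod} for some transfer operator $\cJ$ of yield at most $Y$. A {\em law} is a causal map from signals $E_U$ to pairs of signals $(u,v)$. It {\em succeeds at yield $Y$} if $\|E_U\|<\infty$ on every closed-loop trajectory of yield at most $Y$ with $N<\infty$. Otherwise it {\em fails} at that yield.
\end{defi}

Success means that only finitely many wild adults ever emerge. The operator $\cJ$ may differ from one trajectory to another, and this is how nonlinear models are included. Take any solution of a model whose rates of hatching, development and juvenile death depend on time, place and the past of the population, but not on infection status. Freezing these rates along the solution gives a linear operator $\cJ$. Its yield is at most $1$, since an egg produces at most one adult. Allowing $Y>1$ amounts to multiplying both fecundities, and $u$, by a common factor.

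\subsection{General assumption and examples}\label{se21}

Write $\cT\prec\cT'$ if for every $\delta>0$ there is $\beta>0$ such that $\|(\cT h-\beta\cT'h)_+\|_T\leq\delta\|h\|_T$ for all signals $h$ and all $T$. We assume throughout the {\em overlap condition}
\begin{equation}\label{H}
\cF_U\prec\cM_U\prec\cM_W .
\end{equation}
Informally, wild females lay eggs only at ages that males can reach, and infected males can reach the ages of wild ones.

In the well-mixed case, let $\cT,\cT'$ be convolutions with nonnegative integrable kernels $k,k'$, with $k'>0$ wherever $k>0$. Then $\cT\prec\cT'$, because $(\cT h-\beta\cT'h)_+\leq(k-\beta k')_+*h$ and $\int(k-\beta k')_+\to0$ as $\beta\to\infty$. The same argument applies to space-time convolutions, hence to diffusion in $\Rset^n$ with positive diffusivities depending on sex and infection. It also applies when the age kernels are combined with a common dispersal process that creates no mass, however heterogeneous or time-varying.

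The {\em reference model} is that of \citet{BACS}, with an added larval mortality $d(t)\geq0$, measurable and locally bounded:
\begin{subequations}\label{ref}
\begin{gather}
\dot L_U=\alpha_U\frac{A_U^2}{A_U+A_W}-\mu L_U,\qquad \dot A_U=L_U-\gamma_UA_U,\\
\dot L_W=\alpha_WA_W-\mu L_W+u,\qquad \dot A_W=L_W-\gamma_WA_W,
\end{gather}
\end{subequations}
where $\mu=1+L_U+L_W+d(t)$, $\gamma_i>0$, $\alpha_i=\gamma_i\mathcal R^i$ and $\RU>\RW>1$. Its solutions are trajectories of yield at most $1$, with $v=0$, $E_i=L_i$, $M_i=A_i$ and
\begin{equation}\label{expo}
\cM_ih=e^{-\gamma_it}*h,\qquad \cF_i=\alpha_i\cM_i,
\end{equation}
the ecology being $\cJ h(t)=\int_0^t\exp(-\int_s^t\mu)\,h(s)\,ds$. Condition \eqref{H} holds, and $N\leq L_U(0)+(\RU+1/\gamma_U)A_U(0)$.

\section{Analysis of the open-loop system}\label{se3}

\subsection{The virtual infected population}

From the output $E_U$ we form
\begin{equation}\label{four}
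F:=\cF_UE_U,\qquad M:=\cM_UE_U,\qquad \hat F:=\cF_WE_U,\qquad \hat M:=\cM_WE_U .
\end{equation}
Suppose that there were no sources, and that $r$ infected adults had always emerged for each wild one. The fluxes of viable eggs would then be $B_U=G_r$ and $B_W=r\hat F+u$, where
\[
G_r:=\frac{FM}{M+v+r\hat M}\leq F .
\]
To find the ratio $r$ again among the eggs, one would need $u=r(G_r-\hat F)$. Since $r$ is not measured, we take the worst case:
\begin{equation}\label{Phi}
\Phi_\rho:=\sup_{0\leq r\leq\rho}r\,(G_r-\hat F),\qquad \Phi:=\sup_{\rho\geq0}\Phi_\rho .
\end{equation}
Notice that $0\leq\Phi_\rho\leq\min\{\Phi;\rho F\}$.

\begin{lemm}\label{closed}
Where $\hat M>0$,
\[
\Phi=\frac{1}{\hat M}\left(\sqrt{FM}-\sqrt{(M+v)\hat F}\right)_+^2 ,
\]
and $\Phi=0$ elsewhere. Hence \eqref{sqrt} is equivalent to $u\geq\Phi$.
\end{lemm}

\begin{proof}
On $\{\hat M=0\}$ we have $M=(M-\beta\hat M)_+$ for every $\beta$, so $M=0$ there by \eqref{H}, and $\Phi=0$. Let $\hat M>0$, and put $a=FM$, $b=M+v$. If $a\leq b\hat F$, then $G_r\leq\hat F$ for all $r$, and $\Phi=0$. Otherwise, with $n=b+r\hat M$,
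\[
\hat M\,r(G_r-\hat F)=a+b\hat F-\frac{ab}{n}-\hat Fn\leq\left(\sqrt a-\sqrt{b\hat F}\right)^2 .
\]
Equality holds at $n=(ab/\hat F)^{1/2}>b$, or in the limit $n\to\infty$ if $\hat F=0$.
\end{proof}

\subsection{Comparison estimates}

The {\em deficit} $D_r:=(rE_U-E_W)_+$ measures the failure of the inequality $E_W\geq rE_U$.

\begin{lemm}\label{comp}
On every trajectory, for all $r\geq0$ and $\beta>0$,
\begin{gather}
r\hat F-F_W\leq\cF_WD_r,\qquad r\hat M-M_W\leq\cM_WD_r,\label{c1}\\
(B_U-G_r)_+\leq F_U^0+(F-\beta M)_++\beta\left(M_U^0+\cM_WD_r\right),\label{c2}\\
D_r\leq\cJ(rB_U-B_W)_++rE_U^0 .\label{c3}
\end{gather}
\end{lemm}

\begin{proof}
Inequalities \eqref{c1} and \eqref{c3} follow from \eqref{moda}, \eqref{modc} and the positivity of the operators. For \eqref{c2}, let $P=M_U/(M_U+M_W+v)$ and $P_r=M/(M+v+r\hat M)$. Both lie in $[0,1]$, so
\[
B_U-G_r=F_U^0P+F(P-P_r)\leq F_U^0+(F-\beta M)_++\beta M(P-P_r)_+ .
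\]
Where $M>0$, the identity $M_U=M+M_U^0$ gives
\[
P-P_r=\frac{M_U^0(v+r\hat M)+M(r\hat M-M_W)}{(M_U+M_W+v)(M+v+r\hat M)}\leq\frac{M_U^0+(r\hat M-M_W)_+}{M} .
\]
We conclude by \eqref{c1}.
\end{proof}

Let $q(\rho)$ be the smallest constant such that
\[
\left\|\frac{FM}{M+\rho\hat M}\right\|_T\leq q(\rho)\|E_U\|_T
\]
for all signals $E_U$ and all $T$. It depends only on the adult operators, and $\|G_\rho\|_T\leq q(\rho)\|E_U\|_T$ whatever $v$.

\begin{lemm}\label{qlem}
$q(\rho)\to0$ as $\rho\to\infty$.
\end{lemm}

\begin{proof}
Let $P=M/(M+\rho\hat M)$, so that $P\leq1$ and $\hat MP\leq M/\rho$. For all $\beta,\beta'>0$,
\[
FP\leq(F-\beta M)_++\beta MP\leq(F-\beta M)_++\beta(M-\beta'\hat M)_++\frac{\beta\beta'}{\rho}M .
\]
Given $\delta>0$, use \eqref{H} to choose $\beta$, then $\beta'$, so that each of the first two terms has norm at most $\delta\|E_U\|_T$. Then $q(\rho)\leq2\delta+\beta\beta'Y_A/\rho$.
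\end{proof}

\section{Analysis of the controlled system}\label{se4}

\subsection{A class of dynamic output-feedback laws}

For a margin $\eps>0$ and a saturation level $\rho>0$, the {\em square-root law} is
\begin{equation}\label{law}
u=\Phi_\rho+\eps F .
\end{equation}
The male input $v$ may be chosen by any causal rule, for instance $v=0$. The law uses neither $\cJ$ nor any measurement of the infected population. For $v=0$ it is homogeneous of degree one in $E_U$, so it needs no estimate of the carrying capacity. We also consider the variant
\begin{equation}\label{law2}
u(t,\cdot)=\Phi_{\rho(t)}(t,\cdot)+\eps F(t,\cdot),\qquad\rho(t):=\|E_U\|_t ,
\end{equation}
in which the saturation grows with the accumulated output, as in high-gain adaptive control \citep{WB}. Both laws satisfy $u\leq\Phi+\eps F$.

\subsection{Necessary condition and critical gain}\label{se42}

In this section the adult operators commute with time shifts. Let $E$ be a nonzero $\tau$-periodic signal, $Q=[0,\tau)\times\Omega$, and take $E_U=E$. For $t<\tau$, causality and shift invariance give
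\[
F(t+n\tau,\cdot)=\sum_{k=0}^n\cF_U(E\mathbf 1_Q)(t+k\tau,\cdot).
\]
As $n\to\infty$ this increases to a limit in $L^1(Q)$, and the same holds for $M,\hat F,\hat M$. We say that a law has a {\em periodic regime} on $E$ if its response $(u,v)(\cdot+n\tau)$ also converges in $L^1(Q)$. A bar denotes these limits, and the quantities $\bar G_r$, $\bar\Phi$ computed from them.

\begin{theo}\label{nec}
Let the adult operators be time-invariant, and let a law have a periodic regime on $E$. Suppose that, for some $r>0$ and some measurable $\Gamma\subset Q$,
\begin{equation}\label{fail}
\int_\Gamma\bar u<r\int_\Gamma\left(\bar G_r-\bar{\hat F}\right),\qquad Y\int_\Gamma\bar G_r>\int_QE .
\end{equation}
Then the law fails at yield $Y$. More precisely, there is a closed-loop trajectory of yield at most $Y$, with $N<\infty$ and no infected source, on which $E_U=E$ and $E_W\leq rE_U$ at all times.

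Consequently, a law that succeeds at every yield satisfies $\bar u\geq\bar\Phi$ in each of its periodic regimes.
\end{theo}

\begin{proof}
Let $(u,v)$ be the response to $E$, and let $Q_n,\Gamma_n$ be the translates of $Q,\Gamma$ by $n\tau$. The functions $G_r(\cdot+n\tau)$ are dominated by $\bar F$. They vanish where $\bar M=0$, and elsewhere they converge to $\bar G_r$ along any subsequence on which $v(\cdot+n\tau)$ converges almost everywhere. Hence they converge in $L^1(Q)$, and there is $n_0$ such that
\begin{equation}\label{failn}
\int_{\Gamma_n}(r\hat F+u)\leq r\int_{\Gamma_n}G_r,\qquad Y\int_{\Gamma_n}G_r\geq\int_QE,\qquad n\geq n_0 .
\end{equation}

Set $E_U=E$. Let $E_U^0$ equal $E$ before time $(n_0+1)\tau$ and $0$ afterwards, and let all other sources vanish. Before time $(n_0+1)\tau$, set $\cJ h=0$ and $E_W=0$.

Assume that $E_W$ has been constructed up to time $(n+1)\tau$ for some $n\geq n_0$, with $E_W\leq rE$. By causality $B_U,B_W$ are determined up to that time, and they satisfy $B_U\geq G_r$ and $B_W\leq r\hat F+u$. On $Q_{n+1}$ define
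\[
\cJ h:=\frac{\int_{\Gamma_n}h}{\int_{\Gamma_n}B_U}\,E,\qquad E_W:=\cJ B_W .
\]
There we have $\cJ B_U=E$, and $E_W\leq rE$ by the first inequality in \eqref{failn}. The induction thus defines a solution of \eqref{mod} for all times. The second inequality in \eqref{failn} gives $\int_{Q_{n+1}}|\cJ h|\leq Y\int_{\Gamma_n}|h|$. Since $\Gamma_n$ precedes $Q_{n+1}$, the operator $\cJ$ has yield at most $Y$.

Finally, suppose that $\bar u<\bar\Phi$ on a set of positive measure. Then for some rational $r>0$ the set $\Gamma=\{\bar u<r(\bar G_r-\bar{\hat F})\}$ has positive measure, and \eqref{fail} holds for $Y$ large.
\end{proof}

The ecology built here is an egg bank: it keeps the eggs laid during one part of the cycle, and hatches them during the next cycle.

Consider now the well-mixed case with convolution kernels $f_i$ and $m_i$ for $\cF_i$ and $\cM_i$. Put $\mathcal R^i=\int f_i$, assume $\RU>\RW>0$, and let
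\[
c:=\frac{\int m_W}{\int m_U},\qquad K^*:=\frac1c\left(\sqrt{\RU}-\sqrt{\RW}\right)^2,\qquad r^*:=\frac1c\left(\sqrt{\RU/\RW}-1\right).
\]
For the operators \eqref{expo} one has $c=\gamma_U/\gamma_W$, which gives back \eqref{Kstar}. A law has {\em static gain} $K$ if $v=0$ and $u(t)\to KE$ for every constant output $E>0$.

\begin{coro}\label{gain}
In this setting, let $Y\sqrt{\RU\RW}>1$. Every law of static gain $K<K^*$ fails at yield $Y$. For every $K>K^*$, there is a law of static gain $K$ that succeeds at yield $Y$.
\end{coro}

\begin{proof}
For constant $E$ and $v=0$, we have $\bar F=\RU E$, $\bar{\hat F}=\RW E$ and $\bar{\hat M}=c\bar M$. Thus $\bar G_{r^*}=\sqrt{\RU\RW}E$ and $r^*(\bar G_{r^*}-\bar{\hat F})=\bar\Phi=K^*E$. The first assertion is Theorem \ref{nec} with $\Gamma=Q$ and $r=r^*$. For $\rho\geq r^*$, the law \eqref{law} has static gain $K^*+\eps\RU$, so the second assertion follows from Theorem \ref{main} below.
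\end{proof}

\subsection{Global convergence issues}

We come to the main result. It allows for an imperfect application of \eqref{law}, measured by the {\em shortfall}
\[
S:=(\Phi_\rho+\eps F-u)_+ .
\]

\begin{theo}\label{main}
Assume \eqref{H}. Let $Y,\eps>0$, and let $\rho>0$ satisfy $Yq(\rho)<1$, which holds for all large $\rho$. There is a constant $C$, depending only on $Y,\eps,\rho$ and the adult operators, such that every trajectory of yield at most $Y$ satisfies
\begin{equation}\label{est}
\|E_U\|_T\leq C\left(N_T+\|S\|_T\right),\qquad T\geq0 .
\end{equation}
In particular:
\begin{itemize}
\item[(i)] the law \eqref{law} succeeds at yield $Y$, with $\|E_U\|\leq CN$ and $\|u\|\leq(\rho+\eps)Y_ACN$;
\item[(ii)] the law \eqref{law2} succeeds at every yield, and $\|u\|<\infty$ whenever $N<\infty$.
\end{itemize}
\end{theo}

Together with Theorem \ref{nec}, this identifies $\Phi$ as the least release that works in all ecologies, up to the margin $\eps F$. Sections \ref{se431} and \ref{se432} show why two simpler kinds of law do not reach it. The proof is given in Section \ref{se433} and does not depend on those sections.

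\subsubsection{The proportional law in a fluctuating environment}\label{se431}

\begin{prop}\label{fluct}
For any parameters of the reference model \eqref{ref}, there are a gain $K>K^*$, a bounded continuous $d\geq0$ and an initial state with $L_W=A_W=0$, such that the solution with $u=KL_U$ satisfies $\inf_tL_U>0$.
\end{prop}

\begin{proof}
Let $\ell=L_U/A_U$, $r=L_W/L_U$, $z=A_W/A_U$ and $w=(r,z)$. System \eqref{ref} becomes
\begin{gather*}
\dot w=V(w,\ell)+(K-K^*,0),\qquad \dot A_U=(\ell-\gamma_U)A_U,\qquad
\mu=\frac{\alpha_U}{(1+z)\ell}-\frac{\dot\ell}{\ell}-\ell+\gamma_U,\\
V(w,\ell):=\left(K^*+\frac1\ell\Big(\alpha_Wz-\frac{\alpha_Ur}{1+z}\Big),\ \ell(r-z)-(\gamma_W-\gamma_U)z\right).
\end{gather*}
We prescribe $\ell$ and recover $\mu$ afterwards. Fix $0<\omega<\sqrt{\RU\RW}-1$. For small $\delta>0$, take
\[
\ell=\gamma_U(1+\delta\cos\theta),\qquad \theta=\omega t/\delta,\qquad K=K^*(1+\delta^2/4).
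\]
The equation for $w$ is cooperative and preserves $\Rset_+^2$. At $w^*=(r^*,z^*)$, with $z^*=cr^*$, one finds
\[
V(w^*,\ell)=\big(K^*(1-\gamma_U/\ell),\ (\ell-\gamma_U)(r^*-z^*)\big)=\delta p\cos\theta-\delta^2(K^*\cos^2\theta,0)+O(\delta^3),
\]
where $p=(K^*,\gamma_U(r^*-z^*))$. The second column of $H:=D_wV(w^*,\gamma_U)$ is $(H_{12},-\gamma_W)$, with $H_{12}>0$. Fix $\kappa>0$ with $\kappa H_{12}<K^*/4$. Let $w_2(\theta)=(0,\kappa)+p\sin\theta/\omega$, and let $w_3(\theta)$ be a periodic solution of
\[
\omega w_3'=Hp\sin\theta/\omega-\big(K^*(\cos^2\theta-1/2),0\big),
\]
whose right-hand side has zero mean. Then $\tilde w=w^*+\delta^2w_2+\delta^3w_3$ satisfies
\[
V(\tilde w,\ell)+(K-K^*,0)-\dot{\tilde w}=\delta^2\big(\kappa H_{12}-K^*/4,\ -\kappa\gamma_W\big)+O(\delta^3).
\]
For small $\delta$, both components are negative and $\tilde w$ is a positive supersolution. The solution with $w(0)=0$ therefore stays between $0$ and $\tilde w$. It follows that $\mu$ is bounded, and that
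\[
\inf_t\mu\geq\sqrt{\RU\RW}-\omega-O(\delta)>1 .
\]
Since $\ell$ has mean $\gamma_U$, the functions $A_U$ and $L_U=\ell A_U$ are positive and periodic. Choose $A_U(0)$ so small that $d:=\mu-1-(1+r)L_U$ is nonnegative. This gives the required solution.
\end{proof}

\begin{rema}\label{gap}
We do not use the convergence theorem of \citet{BACS} for $d=0$. In the arXiv version its proof relies on Lemma 16, which states that $L_U\to0$ in an auxiliary system for every constant input $\bar u>0$. That statement needs a restriction on the parameters. For $\gamma_U=\gamma_W=1$, $\RU=12$, $\RW=2$, $K=5>K^*\simeq4.20$ and $\bar u=2/5$, the point $(L_U,A_U,L_W,A_W)=(1,1,2,2)$ is an equilibrium of the auxiliary system. This example does not disprove the theorem itself.
\end{rema}

\subsubsection{Linear laws}\label{se432}

We keep the adult operators \eqref{expo}, with $\RU>\RW>1$, and allow arbitrary ecologies. A {\em linear law} is $v=0$, $u=g*E_U$, where $g$ is a finite nonnegative measure on $\Rset_+$. Its static gain is the mass of $g$. Define
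\[
\varphi(a):=e^{-\gamma_Ua}\left(\sqrt{\alpha_U}\,e^{(\gamma_W-\gamma_U)a/2}-\sqrt{\alpha_W}\right)_+^2,\qquad K^{\rm lin}:=\int_0^\infty\varphi .
\]
The integral is finite if and only if $\gamma_W<2\gamma_U$.

\begin{theo}\label{lin}
With these adult operators:
\begin{itemize}
\item[(i)] the law $u=KE_U$ fails at yield $1$, whatever $K$;
\item[(ii)] if $\gamma_W\neq\gamma_U$, there is $K_1>K^*$ such that every linear law of gain less than $K_1$ fails at yield $1$;
\item[(iii)] the infimum of the gains of the linear laws that succeed at every yield is $K^{\rm lin}$. If $\gamma_W\geq2\gamma_U$, there is no such law.
\end{itemize}
\end{theo}

\begin{proof}
A linear law of gain $K$ has a periodic regime on every periodic signal, with $\int_Q\bar u=K\int_QE$. Likewise $\int_Q\bar F=\RU\int_QE$ and $\int_Q\bar{\hat F}=\RW\int_QE$.

(i) Let $E$ have period $1$ and equal $h^{-1}\mathbf 1_{[0,h)}$ on $Q$. Then $\bar u=0$ on $\Gamma=[h,1)$. Since $\bar F$ is bounded uniformly in $h$, we have $\int_\Gamma\bar F>\RW$ for small $h$. Hence $\int_\Gamma\bar G_r>\RW$ for small $r>0$, and \eqref{fail} holds with $Y=1$.

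(ii) Take $E=1+\cos t$. The oscillating parts of $\bar M$ and $\bar{\hat M}$ have different phases, so these two functions are not proportional. The Cauchy--Schwarz inequality is then strict:
\[
\int_Q\bar G_{r^*}=\alpha_U\int_Q\frac{\bar M^2}{\bar M+r^*\bar{\hat M}}>\frac{\alpha_U(\int_Q\bar M)^2}{\int_Q(\bar M+r^*\bar{\hat M})}=\sqrt{\RU\RW}\int_QE .
\]
Thus $K_1:=r^*\int_Q(\bar G_{r^*}-\bar{\hat F})/\int_QE$ exceeds $K^*$. For $K<K_1$, \eqref{fail} holds with $\Gamma=Q$, $r=r^*$ and $Y=1$.

(iii) For each $r$, the quantity $r(G_r-\hat F)$ is a convex, positively homogeneous function of $(M,\hat M)\in\Rset_+^2$. Its supremum over $r$ at the point $(e^{-\gamma_Ua},e^{-\gamma_Wa})$ is $\varphi(a)$. Jensen's inequality gives $\Phi\leq\varphi*E_U$. If $K^{\rm lin}<\infty$, the law with density $\varphi(a)+\eps\alpha_Ue^{-\gamma_Ua}$ therefore has zero shortfall for every $\rho$. It succeeds at every yield by \eqref{est}, and its gain is $K^{\rm lin}+\eps\RU$.

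Conversely, let a linear law of gain $K$ succeed at every yield. Apply Theorem \ref{nec} to the signal of period $k$ equal to $k\mathbf 1_{[0,1/k)}$ on $Q$. This gives $K\geq\int_0^k\bar\Phi$. As $k\to\infty$, $(\bar M,\bar{\hat M})(a)\to(e^{-\gamma_Ua},e^{-\gamma_Wa})$ for each $a>0$. Fatou's lemma yields $K\geq K^{\rm lin}$.
\end{proof}

The case $\gamma_W\simeq2\gamma_U$ is of biological interest, since the strain {\em w}MelPop roughly halves adult life in the laboratory \citep{McM}.

\subsubsection{Induction on the ratio and proof of the main result}\label{se433}

Fix $Y,\eps,\rho$ as in Theorem \ref{main}. Consider a signal $h$ attached to each trajectory of yield at most $Y$, such as $D_r$. Call it {\em negligible} if for every $\delta>0$ there is a constant $C_\delta$, {\em the same for all these trajectories}, such that
\[
\|h\|_T\leq\delta\|E_U\|_T+C_\delta\left(N_T+\|S\|_T\right),\qquad T\geq0 .
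\]
The wild sources and $S$ are negligible. Negligibility is preserved by sums, by multiplication by positive constants, and by passing to a smaller signal. It is also preserved by $\cF_W$, $\cM_W$ and $\cJ$, whose yields are uniformly bounded.

\begin{lemm}\label{neg}
If $D_r$ is negligible, so is $(B_U-G_r)_+$.
\end{lemm}

\begin{proof}
Given $\delta$, choose $\beta$ by \eqref{H} so that $\|(F-\beta M)_+\|_T\leq\frac\delta2\|E_U\|_T$. For this fixed $\beta$ the remaining terms in \eqref{c2} are negligible. Apply the definition to their sum, with $\delta/2$.
\end{proof}

\begin{lemm}\label{step}
Let $0\leq r\leq\rho$ and $r\leq r'\leq r+\eps$. If $D_r$ is negligible, so is $D_{r'}$.
\end{lemm}

\begin{proof}
By the definitions of $S$ and $\Phi_\rho$, and since $F\geq G_r$,
\begin{equation}\label{key}
u\geq r(G_r-\hat F)+\eps F-S\geq r'G_r-r\hat F-S .
\end{equation}
Together with \eqref{c1}, this gives
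\[
r'B_U-B_W\leq r'(B_U-G_r)+(r\hat F-F_W)+S\leq r'(B_U-G_r)_++\cF_WD_r+S .
\]
The right-hand side is negligible by Lemma \ref{neg}. Inequality \eqref{c3}, written for $r'$, concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $D_0=0$. After finitely many applications of Lemma \ref{step}, $D_\rho$ is negligible. So is $(B_U-G_\rho)_+$, by Lemma \ref{neg}. By \eqref{modc},
\[
\|E_U\|_T\leq Y\|B_U\|_T+N_T\leq Yq(\rho)\|E_U\|_T+Y\|(B_U-G_\rho)_+\|_T+N_T .
\]
Use the definition of negligibility with $\delta=(1-Yq(\rho))/(2Y)$. The total coefficient of $\|E_U\|_T$ on the right is then less than $1$. As $\|E_U\|_T$ is finite, this term can be absorbed, which proves \eqref{est}.

Under \eqref{law} we have $S=0$ and $u\leq(\rho+\eps)F$, whence (i).

For (ii), take a closed-loop trajectory of some finite yield $Y$, with $N<\infty$, and suppose that $\|E_U\|=\infty$. Choose $\rho$ with $Yq(\rho)<1$, by Lemma \ref{qlem}, and $t_0$ with $\rho(t_0)\geq\rho$. The shortfall relative to $\rho$ vanishes after $t_0$, and is at most $\rho F$ before. It is thus integrable, and \eqref{est} gives a contradiction. Hence $\|E_U\|<\infty$, and $u\leq(\|E_U\|+\eps)F$ is integrable.
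\end{proof}

\subsection{Complete infestation and implementation}

Theorem \ref{main} says that the wild population disappears. It cannot promise that the infected one survives, since an arbitrary ecology may kill both. The next two results describe what replaces the wild population.

Say that an operator has {\em memory at most $\tau$} if, for every $s$, it maps signals vanishing after time $s$ to signals vanishing after time $s+\tau$.

\begin{theo}\label{mem}
Consider a trajectory on which $\cF_W$, $\cM_W$ and $\cJ$ have memory at most $\tau$, the wild sources vanish after $t_0$, and $u\geq\Phi_\rho+\eps F$. Then, for every integer $n\geq0$ and throughout the habitat,
\[
E_W\geq\min\{n\eps;\rho\}\,E_U\qquad\text{after time }t_0+2n\tau .
\]
\end{theo}

\begin{proof}
Suppose that $r\leq\rho$ and that $D_r$ vanishes after some time $s\geq t_0$. After $s+\tau$, \eqref{c1} gives $F_W\geq r\hat F$ and $M_W\geq r\hat M$, while $F_U=F$ and $M_U=M$. Hence $B_U\leq G_r$. By \eqref{key}, $B_W\geq r'B_U$ there for $r\leq r'\leq r+\eps$. By \eqref{c3}, $D_{r'}$ vanishes after $s+2\tau$. The result follows by induction from $D_0=0$.
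\end{proof}

In the reference model, the square-root law is realized by two linear filters of the output $L_U$:
\begin{subequations}\label{ctrl}
\begin{gather}
\dot M=L_U-\gamma_UM,\qquad\dot{\hat M}=L_U-\gamma_W\hat M,\qquad M(0)=\hat M(0)=0,\\
u=\max_{0\leq r\leq\rho}r\left(\frac{\alpha_UM^2}{M+r\hat M}-\alpha_W\hat M\right)+\eps\alpha_UM .
\end{gather}
\end{subequations}

\begin{coro}\label{refcor}
Let $\eps>0$ and $q(\rho)<1$. For any parameters of the reference model and any $d$, every nonnegative solution of \eqref{ref}, \eqref{ctrl} satisfies $L_U,A_U,u\to0$. The integrals of these three functions are at most $C'(L_U(0)+A_U(0))$, with $C'$ independent of $d$ and of the initial state. If $d=0$, every such solution with $(L_U,A_U,L_W,A_W)(0)\neq0$ converges to the complete infestation equilibrium $(0,0,\RW-1,(\RW-1)/\gamma_W)$.
\end{coro}

\begin{proof}
The vector field is locally Lipschitz on the nonnegative orthant, preserves it, and is bounded above by a linear one. Solutions are therefore unique and global. The integral bounds follow from Theorem \ref{main}. Since $\dot L_U\leq\alpha_UA_U-L_U$ with $A_U$ integrable, $L_U$ tends to zero. Then so do $A_U$, $M$ and $u$.

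Let $d=0$. The pair $(L_W,A_W)$ is nonzero at all large times. Indeed, if it vanished identically, then $L_U$, $M$ and $u$ would be positive for $t>0$, which is absurd; and once nonzero it remains so. Fix $0<\delta<\RW-1$. For large $t$,
\[
\alpha_WA_W-(1+\delta+L_W)L_W\leq\dot L_W\leq\alpha_WA_W-(1+L_W)L_W+\delta .
\]
With the equation for $A_W$, each bound defines a planar system that is cooperative, irreducible and concave, and whose positive equilibrium attracts all nonzero solutions \citep[see][]{Smi}. Comparing with these systems and letting $\delta\to0$ gives the result.
\end{proof}

\begin{rema}[Uncertain data]
The quantity $\Phi_\rho$ is nondecreasing in $F,M$ and nonincreasing in $\hat F,\hat M,v$. Upper estimates of the former and lower estimates of the latter therefore give zero shortfall. Suppose in particular that $\cF_W\geq s\cF_U$ and $\cM_W\geq c\cM_U$ for constants $0<s<1$ and $c>0$. Then $\Phi\leq(1-\sqrt s)^2F/c$, and the local rule $u=kF_U$ has zero shortfall for every $k>(1-\sqrt s)^2/c$ and small $\eps$. This rule requires no knowledge of dispersal.
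\end{rema}

\begin{rema}[Impulsive releases of adults]
Take the well-mixed case, with kernels that vanish on $[0,\tau)$ and with $f_U$ bounded by a decaying exponential. Assume that a released female lays at least $\underline f>0$ eggs per unit time during a period $\tau$. At time $n\tau$, the signals \eqref{four} are already known on $I_n=[n\tau,(n+1)\tau)$. One can then release the smallest batch of adults, of a fixed sex ratio including females, that ensures $S=0$ on $I_n$. It contains at most $(\rho+\eps)\sup_{I_n}F/\underline f$ females, and $\sum_n\sup_{I_n}F$ is bounded by a constant times $\|E_U\|$. So periodic releases succeed with a finite total number of insects.
\end{rema}

\begin{rema}[Imperfect CI and transmission]
Theorem \ref{mem} extends to the birth terms
\[
B_U=(F_U+\lambda F_W)\left(\chi+(1-\chi)\frac{M_U}{M_U+M_W+v}\right),\qquad B_W=(1-\lambda)F_W+u,
\]
with $\chi,\lambda\in[0,1)$, provided that $\lambda(\rho+\eps)\leq1-\lambda$. Require $u$ to be such that $(r+\eps)B_U\leq B_W$ at $(F_U,M_U,F_W,M_W)=(F,M,r\hat F,r\hat M)$, for all $r\leq\rho$. Since $(r+\eps)B_U-B_W$ is nonincreasing in $F_W$ and $M_W$, the same induction applies.
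\end{rema}

\section{Numerical illustration}\label{se5}

The values below are evaluations of the preceding formulas, for the parameters of \citet{BACS}:
\[
\gamma_U=0.8,\qquad\gamma_W=1,\qquad\RU=5,\qquad\RW=3 .
\]
Jensen's inequality, used as in Theorem \ref{lin}, gives $q(\rho)\leq\alpha_U/(\rho(2\gamma_U-\gamma_W))=20/(3\rho)$. So $\rho=7$ is admissible in Corollary \ref{refcor}. The saturation is inactive as long as $M\leq4.5\hat M$, and the law then reads
\[
u=M\left(2\sqrt{M/\hat M}-\sqrt3\right)^2+4\eps M .
\]
The ratio $M/\hat M$ equals $1$ for a newly emerged cohort, $1.25$ at steady state, and grows as the wild adults age. At $M/\hat M=1$, $1.25$ and $2$, the first term equals about $0.07M$, $0.25M$ and $1.20M$. The law thus releases more per wild adult when the population is old, which is when a shortened life handicaps the infected most.

The critical gain is $K^*\simeq0.318$, whereas a linear law that works at every yield needs
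\[
K^{\rm lin}=\frac4{0.6}-\frac{4\sqrt3}{0.7}+\frac3{0.8}\simeq0.519 .
\]
Keeping one released male for every three wild males lowers the steady-state value of $\Phi/E_U$ from $0.318$ to $0.070$. Two released males for three wild ones bring it to zero. This quantifies the benefit of male-biased releases pointed out by \citet{HSGb}.

\section{Conclusions and further studies}\label{se6}

For juvenile phases that treat both types alike, and known adult demography, the release needed to eliminate the wild population is given by inequality \eqref{sqrt}, up to an arbitrarily small margin. The critical gain \eqref{Kstar}, first obtained from the equilibria of four differential equations, is the steady-state form of this inequality. It remains attainable under arbitrary juvenile structure, density dependence and seasonality, once the static quantities in it are replaced by the filtered signals \eqref{four}.

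The results have several limits. The square-root law minimizes the rate of release and not its total, and the constant $C$ in \eqref{est} may be very large for small $\eps$. The pointwise necessity in Theorem \ref{nec} uses the whole class of ecologies, including those of high yield and, in space, those that move juveniles between sites. A narrower class may permit smaller releases. The model is deterministic, and mating is represented by the male ratio at the time of egg laying.

Two questions seem natural. One is the least total release within a class of ecologies with known carrying capacity. The other, raised by Remark \ref{gap}, is a proof of global convergence under $u=KL_U$ in the autonomous reference model that covers all parameters and all $K>K^*$.

\end{document}
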